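# Budget Bound and Optimal Trigger for Sample-Wise Shortcuts

Claude

*Autonomous unpublished manuscript*

## Abstract

A shortcut is a small perturbation that lets a simple network tell perturbed samples from clean ones. Yu et al. (2024) build a clean-label backdoor trigger from a shortcut computed sample by sample against a two-layer network. We ask how small a shortcut can be for a network of a given size.

For inputs with Gaussian noise, we give a lower bound on the error of every ReLU network of width $W$ and depth $D$ under every trigger of a given norm. The bound depends on neither the dimension nor the size of the weights. On Gaussian data, a sample-wise trigger can be $(W+1)^D$ times smaller than a constant one. This factor is optimal up to $1+O(W^{-1/2})$ when at most about half of the output weights are negative, and up to $4/3+O(W^{-1/2})$ in general. For threshold networks we find the optimum exactly. The bound extends to finite datasets and to the two errors of a backdoor attack, and we match it with a clean-label attack on empirical risk minimization.

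## 1. Introduction

The budget of a trigger determines how visible a backdoor attack is. In the clean-label attack of Yu et al. (2024), one part of the trigger is adversarial noise. The other part is a *shortcut*, confined by a mask to a corner of the image. They define a shortcut through linear separability, but they compute and evaluate it with a two-layer network. Their analysis assumes that a shortcut exists within the budget. This raises the question of how much budget the larger network saves.

Two extreme cases are easy. Let the data be $N(\mu,\sigma^2I)$, let the trigger have Euclidean norm at most $r$, and add the detector's error rates on clean and triggered inputs.

- If the trigger is a constant vector, the best detector is linear, with error $2\Phi(-r/2\sigma)$. Here $\Phi$ is the normal distribution function.
- If the trigger depends on the sample and the detector is unrestricted, the error is zero for every $r>0$, because the trigger can round the input to a fine grid.

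A sample-wise trigger read by a finite network lies between these cases. We study it through three questions.

**Q1: How small can a shortcut be for a given width and depth?**

**Theorem 1.1 (Informal).** *Suppose that the inputs contain Gaussian noise of level $\sigma$. For every ReLU network with $D$ hidden layers of width $W$ and every trigger of norm at most $r$, the error is at least*
$$2\Phi\Big(-\big(c+O(W^{-1/2})\big)(W+1)^D\,r/\sigma\Big),$$
*where $c=2/3$. If at most about half of the output weights are negative, then $c=1/2$, and this constant is optimal.*

Along a line, such a network has at most $(W+1)^D$ linear pieces. The difficulty is that in high dimension it may have exponentially many pieces in $WD$, and each sample may be pushed in its own direction. The theorem shows that this freedom gains almost nothing.

**Q2: Is the same budget needed on a finite dataset, and for the backdoor itself?**

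**Theorem 1.2 (Informal).** *Separating $N$ perturbed samples from $N$ clean ones requires a budget of order $\sigma\sqrt{\ln N}/(W+1)^D$, once $N$ exceeds a polynomial in the network size. The bound of Theorem 1.1, multiplied by the probability of the non-target classes, also holds for the sum of the clean and poison population errors of any backdoor attack.*

**Q3: Can a clean-label attack work at this budget?**

It can. For two Gaussian classes, rounding one linear projection of the input plants a backdoor in every empirical risk minimizer (Theorem 5.2). No adversarial noise is used.

## 2. Related Work

**Shortcuts and trigger size.** Huang et al. (2021) introduced min-min noise, and D. Yu et al. (2022) identified such noise as a linearly separable shortcut. Zhu et al. (2023) bounded the budget needed for linear separability. G. Wang et al. (2024) showed that a constant trigger on nondegenerate Gaussian data needs norm of order $\sqrt{\ln N}$. Yu et al. (2024) gave upper bounds for the two errors of a sample-wise attack.

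**Neighborhoods of decision boundaries.** Hanin and Rolnick (2019) estimated the distance to the boundary of a linear region in random ReLU networks. Lotz (2015) and Lezeau and Lotz (2026) bounded tubes around algebraic and Pfaffian sets, including decision boundaries of smooth networks. Those tube bounds grow with the dimension. For the number of linear pieces along a line, see Serra et al. (2018).

**Planks.** Our main tool is the sign-choice argument of Bang (1951). That $W$ hyperplanes leave a ball of relative radius $1/(W+1)$ uncut is classical (see Ball, 1991). Successive cuts were studied by Bezdek and Bezdek (1995).

The closest result is due to Bakaev and Polyanskii (2026): planks of given total width cover the most volume of a ball when they form one central plank. The Gaussian version follows by averaging over balls. The non-adaptive case of our Lemmas A.1 and A.2, a Bang translation followed by a Brunn–Minkowski-type inequality, recovers that version and should be credited to them. Applied to all pieces of a ReLU network, their theorem gives a factor exponential in $WD$. For threshold networks it loses a factor of 2.

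We go beyond it in three ways. First, our planks are chosen adaptively, layer by layer. Second, we avoid only one sign class of units in the last layer, which gives the sharp constant. Third, we add a bonus term to Bang's functional, which yields an exact one-sided plank inequality for arbitrary Boolean functions of half-spaces.

The construction that matches our bounds combines two known ideas: the sawtooth network (Telgarsky, 2016) and quantization of a projection (Chen and Wornell, 2001). Quantization was used as a backdoor trigger by Z. Wang et al. (2022).

## 3. Notation

### 3.1. Basic Notation

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$ and $\varphi$ its density. Norms are Euclidean, and $B(y,\rho)$ is an open ball. A distribution is **$\sigma$-smoothed** if its input is $x=x_0+\sigma g$, where $g\sim\gamma$ is independent of $x_0$ and of the label. The law of $x_0$ is arbitrary.

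Let $\mathcal H_{W,D}$ be the set of ReLU networks with $D\ge1$ hidden layers of at most $W$ units, where $W\ge2$. We allow skip connections: every pre-activation and every output is affine in the input and the units of earlier layers. Our lower bounds therefore also cover plain networks.

For a scalar network, let $W^+$ and $W^-$ count the units of the last hidden layer with positive and negative output weight. The network is **balanced** if $W^-\le(W+1)/2$. This includes the common model in which half of the output signs are fixed to be negative.

### 3.2. Shortcuts and Backdoor Attacks

A trigger $\mathcal P$ has **budget** $r$ if $\|\mathcal P(x)\|\le r$. It may be randomized and may depend on the label. An $L_\infty$ budget $\epsilon$ on a mask of $n_0$ pixels corresponds to $r=\epsilon\sqrt{n_0}$.

The **shortcut error** of a detector $f$ is
$$V(f,\mathcal P)=\mathbb P[f(x)\ge0]+\mathbb P[f(x+\mathcal P(x))<0].$$
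This is the 0–1 form of the objective that defines $V_{sc}$ in Section 6.5 of Yu et al. (2024).

As in that paper, the poisoned set $\mathcal D_P$ is obtained by adding the trigger to a random fraction $\alpha\in(0,1)$ of the training samples with target label $l_p$. Let $\eta=\mathbb P[y=l_p]$. The clean and poison population errors of a classifier $\widehat{\mathcal F}$ are
$$\mathcal E=\mathbb P[\widehat{\mathcal F}(x)\ne y],\qquad \mathcal E_P=\mathbb P[\widehat{\mathcal F}(x+\mathcal P(x))\ne l_p].$$
Ties between logits are broken in a fixed order.

## 4. Budget Bounds for Shortcuts

### 4.1. Shortcut Error Bound

Put $c=1/2$ for balanced networks and $c=2/3$ for general networks, and let
$$\Lambda=\Big(c+\frac4{\sqrt{W+1}}\Big)(W+1)^D.$$

**Theorem 4.1.** *For every $\sigma$-smoothed distribution, every $f\in\mathcal H_{W,D}$ and every trigger with budget $r$,*
$$V(f,\mathcal P)\ge2\Phi(-\Lambda r/\sigma).$$

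**Proof idea.** An error is certain at any point that is already accepted, or is farther than $r$ from all accepted points. We move almost every point of $\mathbb R^n$ into this set by an injective piecewise translation. The map first moves away from the kinks of layer 1, then by a shorter distance away from those of layer 2, and so on. The Prékopa–Leindler inequality bounds the Gaussian mass lost. Later moves have exponentially many possible directions, but they are short enough that this costs only the $O(W^{-1/2})$ term. The proof is in Appendix A.

For threshold units there is no error term.

**Theorem 4.2.** *Let $f$ be an arbitrary function of $W$ linear threshold units. For every $\sigma$-smoothed distribution and every trigger with budget $r$,*
$$V(f,\mathcal P)\ge2\Phi(-Wr/2\sigma).$$
*For $N(\mu,\sigma^2I)$, equality is attained for all $n$, $W$ and $r>0$.*

**Remark 4.3.** Suppose that the noise is $N(0,\Sigma)$ with $\Sigma$ invertible, and that the trigger lies in a compact symmetric convex set $K$. After whitening, both theorems hold with $r/\sigma$ replaced by $\max_{v\in K}\|\Sigma^{-1/2}v\|$. The matching construction also carries over, since it uses only a segment $[-v,v]$.

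### 4.2. Bounds for Finite Datasets and Backdoor Attacks

Definition 4.9 of Yu et al. (2024) requires exact separation of a finite dataset. Here the network and the perturbations may both depend on the data.

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. Let $x_1,\dots,x_N,x'_1,\dots,x'_N$ be i.i.d. from a $\sigma$-smoothed distribution, with $N\ge2$. Suppose that $\theta=(nWD)^C\ln N/N<1/2$. With probability at least $1-2/N$, whenever $f\in\mathcal H_{W,D}$ and vectors $\|p_i\|\le r$ satisfy $f(x_i)<0\le f(x'_i+p_i)$ for all $i$, we have*
$$r\ge\sigma\,\Phi^{-1}(1-\theta)/\Lambda.$$

**Corollary 4.5.** *Let the labeled distribution be $\sigma$-smoothed, with any number of classes. Every classifier with logits in $\mathcal H_{W,D}$ and every trigger with budget $r$ satisfy*
$$\mathcal E+\mathcal E_P\ge2(1-\eta)\,\Phi(-\Lambda r/\sigma).$$
*One may take $c=1/2$ if the target logit minus each other logit is a balanced network.*

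The proofs are in Appendix B. Corollary 4.5 holds even if the attacker chooses the weights.

### 4.3. Explaining the Bound

The trigger of Section 5 turns these inequalities into two-sided estimates. For $0<\delta<1$, write $z_\delta=\Phi^{-1}(1-\delta/2)$.

**Corollary 4.6.** *For data $N(\mu,\sigma^2I)$, let $r^*$ be the infimum of the budgets at which some network in $\mathcal H_{W,D}$ (respectively, some balanced network) reaches $V\le\delta$. Then, for all $n$, $D$ and $\delta$,*
$$\frac1{2c+8/\sqrt{W+1}}\cdot\frac{2\sigma z_\delta}{(W+1)^D}\ \le\ r^*\ \le\ \frac{2\sigma z_\delta}{(W+1)^D}.$$
*If $\ln(nWD)=o(\ln N)$, then with probability tending to one the smallest separating budget in Theorem 4.4 obeys the same bounds, with $z_\delta$ replaced by $(1+o(1))\sqrt{2\ln N}$.*

The table lists the smallest budget in units of $2\sigma z_\delta$.

| Trigger | Detector | Smallest budget |
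|---|---|---|
| constant | arbitrary | $1$ |
| sample-wise | linear | $1$ |
| sample-wise | any function of $W$ threshold units | $1/W$ |
| sample-wise | balanced ReLU network | $(1-O(W^{-1/2}))(W+1)^{-D}$ |
| sample-wise | any ReLU network | between $\frac34-O(W^{-1/2})$ and $1$, times $(W+1)^{-D}$ |

## 5. Method

The trigger uses a single direction $u$. For an $L_\infty$ budget on a mask, take $u$ with entries $\pm1/\sqrt{n_0}$ on the mask and zero elsewhere.

> **Algorithm 1: Rounding trigger**
>
> **Input:** a sample $x$, a center $\mu$, a unit vector $u$, a budget $r$, an integer $J\ge1$.
>
> **S1.** Compute $t=t(x)=\langle u,x-\mu\rangle/r+J/2$.
>
> **S2.** If $t\notin[0,J]$, output $\mathcal P(x)=0$.
>
> **S3.** Otherwise let $j$ be an odd integer in $[1,J]$ nearest to $t$, and output $\mathcal P(x)=r(j-t)u$.

Since $|j-t|\le1$, the budget is $r$. Let $S=\{x:0\le t(x)\le J\}$ be the slab on which the trigger acts.

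**Proposition 5.1.** *Suppose that $x$ has a density. In each case below, there is a detector with $V(f,\mathcal P)=\mathbb P[x\notin S]$:*

1. *$J=(W+1)^D$, and $f\in\mathcal H_{W,D}$ is balanced;*
2. *$J=W^D$, and $f\in\mathcal H_{W,D}$ is balanced and has no skip connections;*
3. *$J=W$, and $f$ is a function of $W$ threshold units.*

*For $N(\mu,\sigma^2I)$ this error equals $2\Phi(-Jr/2\sigma)$.*

The proof is in Appendix C. By case 2, the leading constants in Corollary 4.6 also hold for plain networks when $D=o(W)$.

We next show that poisoning alone makes a victim learn this shortcut. Take two equally likely classes $N(\mu_1,\sigma^2I)$ and $N(\mu_2,\sigma^2I)$, with target label $1$. Let $\Delta=\|\mu_1-\mu_2\|/\sigma>0$, and let $\beta=\Phi(-\Delta/2)$ be the Bayes error. Assume $u\perp\mu_1-\mu_2$, which holds if the class means agree on the mask.

**Theorem 5.2.** *Let $W\ge6$ and $D\ge2$, and let $q$ be the largest even integer at most $W-4$. Poison $N$ training samples using Algorithm 1 with $\mu=\mu_1$ and $J=q^2(W+1)^{D-2}$. With probability at least $1-\delta$, every minimizer of the empirical error on $\mathcal D_P$ over $\mathcal H_{W,D}$ satisfies*
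$$\mathcal E\le\frac{\beta+\xi}{1-\alpha},\qquad \mathcal E_P\le2\Phi\Big(-\frac{Jr}{2\sigma}\Big)+e^{\Delta^2/2}\sqrt{\frac{2\xi}\alpha}.$$
*Here $\xi=O\big(\sqrt{(d+\ln(1/\delta))/N}\big)$, and $d$ is the VC dimension of the class. The same holds for minimizers over balanced networks.*

**Proof idea.** The rounded samples lie on hyperplanes that carry no clean mass. The optimal classifier for the poisoned distribution therefore gives these hyperplanes the target label, and the network class can approximate that classifier. Rounded samples of the other class land on the same hyperplanes. The proof is in Appendix D.

**Remark 5.3.** As $N\to\infty$, the bound on $\mathcal E+\mathcal E_P$ tends to $\beta/(1-\alpha)+2\Phi(-Jr/2\sigma)$. By Corollary 4.5, no attack gets below $\max\{\beta,\Phi(-\Lambda r/\sigma)\}$. For balanced victims, $J/2=(1-O(W^{-1/2}))\Lambda$, so the two Gaussian tails have the same leading constant.

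## 6. Conclusion

On Gaussian data, a ReLU detector reduces the budget of a sample-wise shortcut by essentially the number of linear pieces it can have along one line. Rounding a single projection is exactly optimal for threshold networks and asymptotically optimal for balanced ReLU networks.

**Limitations and Future Work.** We have not determined the constant for unbalanced networks, where a factor $4/3$ remains. Theorem 5.2 concerns exact empirical risk minimization and says nothing about gradient descent. We report no experiments. For large networks the critical budget lies far below pixel resolution, so in practice precision, weight norms or training will limit the attack before capacity does.

## Impact Statement

These results show that a norm limit on perturbations cannot by itself exclude backdoors in large networks. The matching attack assumes an idealized learner and exact arithmetic.

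## References

- Bakaev, E. and Polyanskii, A. Optimal partial plank coverings. arXiv:2607.27483, 2026.
- Ball, K. The plank problem for symmetric bodies. *Invent. Math.*, 1991.
- Bang, T. A solution of the "plank problem". *Proc. AMS*, 1951.
- Bezdek, A. and Bezdek, K. A solution of Conway's fried potato problem. *Bull. LMS*, 1995.
- Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- Chen, B. and Wornell, G. Quantization index modulation. *IEEE Trans. Inf. Theory*, 2001.
- Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- Hanin, B. and Rolnick, D. Complexity of linear regions in deep networks. *ICML*, 2019.
- Huang, H. et al. Unlearnable examples: making personal data unexploitable. *ICLR*, 2021.
- Lezeau, P. and Lotz, M. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370, 2026.
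- Lotz, M. On the volume of tubular neighborhoods of real algebraic varieties. *Proc. AMS*, 2015.
- Serra, T., Tjandraatmadja, C. and Ramalingam, S. Bounding and counting linear regions of deep neural networks. *ICML*, 2018.
- Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.
- Wang, G. et al. Demystifying poisoning backdoor attacks from a statistical perspective. *ICLR*, 2024.
- Wang, Z., Zhai, J. and Ma, S. BppAttack. *CVPR*, 2022.
- Yu, D. et al. Availability attacks create shortcuts. *KDD*, 2022.
- Yu, L., Liu, S., Miao, Y., Gao, X.-S. and Zhang, L. Generalization bound and new algorithm for clean-label backdoor attack. *ICML*, 2024.
- Zhu, Y., Yu, L. and Gao, X.-S. Detection and defense of unlearnable examples. arXiv:2312.08898, 2023.

## A. Proofs of Theorems 4.1 and 4.2

### A.1. Preliminaries

Let $A=\{f\ge0\}$, and define
$$R_r(A)=\{y:\overline B(y,r)\cap A=\emptyset\},\qquad G_r(A)=A\cup R_r(A).$$
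At every point of $G_r(A)$, one of the two errors in $V$ occurs. It therefore suffices to bound $\mathbb P[x\in G_r(A)]$ from below. The arguments apply equally to $A=\{f>0\}$.

Both network classes are closed under translation and scaling of the input. Conditioning on $x_0$, we may assume that $x\sim\gamma$ and $\sigma=1$.

A **piecewise translation** is an injective measurable map $T$, defined almost everywhere, such that $T(x)-x$ takes finitely many values. Such a map preserves Lebesgue measure, so
$$\gamma(\operatorname{im}T)=\int\varphi(T(x))\,dx.$$

**Lemma A.1 (Bang's lemma with a bonus).** *Let $\ell_1,\dots,\ell_k$ be affine functions with unit gradients $u_1,\dots,u_k$. Let $w>0$ and $\mathcal A\subseteq\{\pm1\}^k$. There is a piecewise translation $x\mapsto y=x+w\sum_is_iu_i$, with $s=s(x)\in\{\pm1\}^k$, such that:*

1. *$s_i\ell_i(y)>0$ for all $i$;*
2. *if $s\notin\mathcal A$, then $s_i\ell_i(y)\ge w$ for all $i$;*
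3. *if $s\notin\mathcal A$, $s'\in\mathcal A$, and $s'_i\ell_i(z)\ge0$ for all $i$, then $\|y-z\|\ge2w$.*

*Proof.* Write $b_s=w\sum_is_iu_i$. Using a fixed tie-breaking rule, choose $s$ to maximize
$$Q(s)=w\sum_is_i\ell_i(x)+\tfrac12\|b_s\|^2+2w^2\mathbf 1_{\mathcal A}(s).$$
Let $s'$ differ from $s$ exactly on $I$, and put $v=\sum_{i\in I}s_iu_i$. Then $b_{s'}=b_s-2wv$. Expanding $Q(s)\ge Q(s')$ and dividing by $2w$ gives
$$\sum_{i\in I}s_i\ell_i(y)\ge w\big(\|v\|^2+\mathbf 1_{\mathcal A}(s')-\mathbf 1_{\mathcal A}(s)\big).\tag{1}$$

Taking $I=\{i\}$ proves claim 2, and shows that $s_i\ell_i(y)\ge0$ in all cases. Discard the finitely many hyperplanes on which $\ell_i(x+b_s)=0$ for some $i$ and $s$. Then claim 1 holds. Thus $y$ determines $s$, and hence $x$, so the map is injective.

For claim 3, note that $s_i\ell_i(z)\le0$ for $i\in I$. By (1),
$$\langle v,y-z\rangle\ge w(\|v\|^2+1).$$
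This forces $v\ne0$. The right side is at least $2w\|v\|$, so Cauchy–Schwarz gives the claim. ∎

**Lemma A.2.** *Let $U_1,\dots,U_m$ be nonempty finite subsets of the closed unit ball, and let $\omega_j>0$. Suppose that a piecewise translation satisfies $T(x)-x\in\sum_j\omega_jU_j$. Put*
$$L=\sum_j\omega_j,\qquad a=\sum\nolimits'_j\omega_j\sqrt{\pi\ln|U_j|},$$
*where the primed sum omits the sets of the form $\{u,-u\}$ with $\|u\|=1$. Then $\gamma(\operatorname{im}T)\ge2\Phi(-L-a)$.*

*Proof.* Let $\lambda_j=\omega_j/L$, and define
$$h(x)=\min_{u_j\in U_j}\varphi\Big(x+\sum_j\omega_ju_j\Big),\qquad h_j(x)=\min_{u\in U_j}\varphi(x+Lu).$$
Log-concavity of $\varphi$ gives $h(\sum_j\lambda_jx_j)\ge\prod_jh_j(x_j)^{\lambda_j}$ for all $x_1,\dots,x_m$. This is the hypothesis of the Prékopa–Leindler inequality, which gives
$$\gamma(\operatorname{im}T)\ge\int h\ge\prod_j\Big(\int h_j\Big)^{\lambda_j}.$$

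If $U_j=\{u,-u\}$ with $\|u\|=1$, then $\int h_j=2\Phi(-L)$.

For any other $U_j$, we use $\varphi(x+Lu)\ge\varphi(x)e^{-L^2/2-L\langle x,u\rangle}$ and $\mathbb E\max_{u\in U_j}\langle g,u\rangle\le\sqrt{2\ln|U_j|}$. Jensen's inequality then gives
$$\int h_j\ge e^{-L^2/2}e^{-L\sqrt{2\ln|U_j|}}\ge2\Phi(-L)\,e^{-L\sqrt{2\ln|U_j|}}.$$

Multiplying these bounds, $\gamma(\operatorname{im}T)\ge2\Phi(-L)e^{-a\sqrt{2/\pi}}$. The function $t\mapsto\ln\Phi(-t)$ is concave, with derivative $-\sqrt{2/\pi}$ at zero. Hence $\Phi(-L)e^{-a\sqrt{2/\pi}}\ge\Phi(-L-a)$. ∎

### A.2. Proof of Theorem 4.2

Discard constant units and normalize the others. If none remain, then $G_r(A)=\mathbb R^n$. Otherwise let $\mathcal A$ be the set of accepted sign vectors, and apply Lemma A.1 with $w>r/2$.

If $s\in\mathcal A$, claim 1 gives $y\in A$. If $s\notin\mathcal A$, claim 3 gives $y\in R_r(A)$. Lemma A.2, with $a=0$ and $L\le Ww$, now gives $\gamma(G_r(A))\ge2\Phi(-Ww)$. Let $w\downarrow r/2$.

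Equality follows from case 3 of Proposition 5.1. ∎

### A.3. Proof of Theorem 4.1

Fix $\rho>r$, and put
$$M=W+1,\qquad k=\min\{W^-+1,\ 2W^++2\},\qquad \rho_l=\rho kM^{D-1-l}\quad(0\le l\le D-1).$$
Clearly $k\le M$. Averaging the two terms of the minimum with weights $2/3$ and $1/3$ gives $k\le\frac23(M+1)$. For a balanced network, $k\le M/2+1$. In both cases,
$$k\le cM+1.\tag{2}$$

The **state** of a unit records whether its pre-activation is positive. Fixing the states of all earlier layers turns a pre-activation into an affine function on $\mathbb R^n$. We construct points $y_0=x,y_1,\dots,y_{D+1}$.

**Step 1: the first $D-1$ layers.** We arrange that all states in layers $1,\dots,l$ are constant on $B(y_l,\rho_l)$. This is vacuous for $l=0$.

Suppose that it holds for $l-1$. On $B(y_{l-1},\rho_{l-1})$, the pre-activations of layer $l$ equal affine functions determined by the earlier states. Normalize the nonconstant ones, and apply Lemma A.1 at $y_{l-1}$ with $\mathcal A=\emptyset$ and $w=\rho_l$. Call the result $y_l$.

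The point moves by at most $W\rho_l=\rho_{l-1}-\rho_l$, so $B(y_l,\rho_l)\subseteq B(y_{l-1},\rho_{l-1})$. By claim 2, none of the nonconstant functions vanishes on the smaller ball. This completes the induction.

**Step 2: the last layer.** We start from $B(y_{D-1},k\rho)$.

*Case (i): $k=W^-+1$.* Repeat Step 1 with $w=\rho$, using only the last-layer units of negative output weight. We obtain a ball $B=B(y_D,\rho)\subseteq B(y_{D-1},k\rho)$ on which their states are also constant.

For $b>0$ we have $b\operatorname{ReLU}(z)=\max(0,bz)$. So on $B$, the function $f$ is a maximum of affine functions, one for each choice of states of the positive units. Hence, inside $B$, the set $A$ agrees with a finite union of half-spaces.

*Case (ii): $k=2W^++2<W^-+1$.* Use only the units of positive output weight, with $w=2\rho$. We obtain a ball $B=B(y_D,2\rho)\subseteq B(y_{D-1},k\rho)$ on which $f$ is a minimum of affine functions. Hence, inside $B$, the complement of $A$ agrees with a finite union of half-spaces.

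**Step 3: the output.** A constant affine function contributes either the empty set or $\mathbb R^n$ to this union. If one member is $\mathbb R^n$, or all members are empty, then $y_D\in G_r(A)$ already, and we put $y_{D+1}=y_D$.

Otherwise discard the empty members. Write the interiors of the others as $\{\ell_t>0\}$ with $\|\nabla\ell_t\|=1$, and put $\psi=\max_t\ell_t$. This function is convex and 1-Lipschitz, and it depends only on the states fixed so far.

Let $\tau=-r$ in case (i) and $\tau=0$ in case (ii). Define $y_{D+1}$ to be the gradient at $y_D$ of
$$y\mapsto\tfrac12\|y\|^2+r\max\{\psi(y),\tau\}.$$
This function is strictly convex, so its gradient is injective and is a piecewise translation. Outside a null set, the map fixes the points with $\psi<\tau$. It moves the other points a distance $r$ and increases $\psi$ there by $r$.

- In case (i), a fixed point has $\psi<-r$. Its closed $r$-ball lies in $B$ and misses $A$. A moved point stays in $B$ and ends with $\psi>0$, so it lies in $A$.
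- In case (ii), a fixed point has $\psi<0$, so it lies in $A$. A moved point ends with $\psi>r$. Its closed $r$-ball lies in $B(y_D,2\rho)$ and misses $A$.

Thus $y_{D+1}\in G_r(A)$ in every case.

**Step 4: injectivity.** Each stage applies one of finitely many piecewise translations, selected by certain states of its input. Its output lies in a ball on which those states are constant. Two inputs with the same output therefore selected the same map, and so they are equal.

Preimages of null sets under these stages are null. Hence $T(x)=y_{D+1}$ is a piecewise translation with image in $G_r(A)$.

**Step 5: the measure.** The displacement $T(x)-x$ is a sum of terms $\omega u$ with $\|u\|\le1$. There is one term for each unit treated, and one for Step 3, which we call stage $D+1$. The coefficients sum to
$$L\le\sum_{l=1}^{D-1}(\rho_{l-1}-\rho_l)+k\rho=\rho kM^{D-1}.$$

We count the possible vectors $u$ in each term.

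- At stage 1, $u$ ranges over one antipodal pair of unit vectors.
- At stage $2\le l\le D$, the earlier states determine $u$ up to sign, with $u=0$ for a constant pre-activation. There are at most $2^{W(l-1)+1}\le2^{M(l-1)}$ possibilities.
- At stage $D+1$, $u$ is zero or is determined by a choice of states for all units. There are at most $2^{WD}+1\le2^{MD}$ possibilities.

The coefficients at stage $l$ sum to at most $\rho M^{D-l+1}$. Putting $j=l-1$, the quantity $a$ of Lemma A.2 satisfies
$$a\le\rho\sqrt{\pi\ln2}\;M^{D-1/2}\sum_{j\ge1}\sqrt j\,M^{1-j}\le3\rho M^{D-1/2}.$$
Here the series is at most $2$, because $M\ge3$ and $\sqrt j\le(3/2)^{j-1}$, and $2\sqrt{\pi\ln2}<3$.

By (2), $L+a\le\rho M^D(c+1/M+3/\sqrt M)\le\rho\Lambda$. Apply Lemma A.2 and let $\rho\downarrow r$. Undoing the normalization gives
$$\mathbb P[x\in A]+\mathbb P[x\in R_r(A)]\ge2\Phi(-\Lambda r/\sigma).\tag{3}$$
This proves the theorem. ∎

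## B. Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* We use two known results.

- Suppose that membership in a class of sets is defined by a first-order formula over the reals with boundedly many quantifier alternations. Suppose that the formula has polynomially many variables, and that the number and degrees of its polynomial inequalities are at most exponential. Then the VC dimension is polynomial. All sizes are measured in the input dimension and the number of parameters (Goldberg and Jerrum, 1995).
- For a class of VC dimension $d\ge1$, with probability at least $1-1/N$, every member containing none of $N$ i.i.d. points has probability $O(d\ln N/N)$ (Blumer et al., 1989).

By listing all choices of states, we can express $z\in A$ through at most $(WD+1)2^{WD}$ polynomial inequalities, of degree at most $D+2$ in $z$ and the weights. Membership in $R_r(A)$ adds one block of $n$ universal quantifiers and the parameter $r$. Both classes therefore have VC dimension $(nWD)^{O(1)}$.

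If $f$ separates the data with budget $r$, then $A$ contains no $x_i$ and $R_r(A)$ contains no $x'_i$. With probability at least $1-2/N$, simultaneously for all such $f$ and $r$, both sets have probability at most $\theta$. By (3), $\Phi(-\Lambda r/\sigma)\le\theta$, which is the claim. ∎

*Proof of Corollary 4.5.* Condition on a label $y\ne l_p$, and let $f$ be logit $l_p$ minus logit $y$. The set $A$ on which $l_p$ beats $y$ is $\{f\ge0\}$ or $\{f>0\}$, according to the tie-breaking order.

If $x\in A$, the clean input is misclassified. If $x\in R_r(A)$, the triggered input does not receive the label $l_p$. Apply (3) and sum over $y\ne l_p$ with weights $\mathbb P[y]$. ∎

## C. Proofs of Proposition 5.1 and Corollary 4.6

*Proof of Proposition 5.1.* For an integer $q\ge2$, let
$$Z_q(s)=q\operatorname{ReLU}(s)+2q\sum_{j=1}^{q-1}(-1)^j\operatorname{ReLU}(s-j/q).$$
On $[0,1]$ we have $Z_q(s)=\operatorname{dist}(qs,2\mathbb Z)$, and therefore $Z_{q'}\circ Z_q=Z_{qq'}$ on $[0,1]$.

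The formula uses $q$ units, of which $\lfloor q/2\rfloor$ have negative weight. Replacing $\operatorname{ReLU}(s)$ by a skip connection saves one unit and changes nothing on $[0,1]$.

Take $q=W+1$ with the skip connection in case 1, and $q=W$ without it in case 2. Apply this map $D$ times to $t(x)/J$ and subtract $1$. The result is a balanced network with
$$f(x)=\operatorname{dist}(t(x),2\mathbb Z)-1\qquad(x\in S).\tag{4}$$

In case 3, use the units $\mathbf 1\{t\ge j\}$ and $\mathbf 1\{t\le j\}$ for each odd $j$ with $1\le j<J$. If $J$ is odd, add the unit $\mathbf 1\{t\ge J\}$. This makes $J$ units. Accept when both units of a pair fire, or when the unpaired unit fires.

In all three cases, the accepted points of $S$ are exactly those where $t$ is an odd integer. Almost surely, a sample in $S$ is rejected before rounding and accepted afterwards. Outside $S$ the trigger is zero, so exactly one of the two errors occurs. Thus $V=\mathbb P[x\notin S]$. ∎

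*Proof of Corollary 4.6.* The bounds on $r^*$ follow from Theorem 4.1 and case 1 of Proposition 5.1.

For finite datasets, the assumption gives $\Phi^{-1}(1-\theta)=(1+o(1))\sqrt{2\ln N}$ in Theorem 4.4. Conversely, take $J=(W+1)^D$ and $Jr/2=\sigma\sqrt{2\ln N}$. All $2N$ samples lie in $S$, except with probability at most $4N\Phi(-\sqrt{2\ln N})\to0$. In that event the network (4) almost surely separates the data. ∎

## D. Proof of Theorem 5.2

A network $f$ predicts label $1$ on $\{f\ge0\}$. Let $p_1,p_2$ be the class densities and $\mathbb P_1,\mathbb P_2$ the corresponding laws. The function $\ell=\ln(p_1/p_2)$ is affine and nonconstant.

**Step 1: the poisoned risk.** Put $E_f=\{x\in S:f(x+\mathcal P(x))<0\}$. The error of $f$ on the poisoned distribution is
$$\mathcal R(f)=\mathcal R_0(f)+\frac\alpha2\,\mathbb P_1[E_f],\qquad \mathcal R_0(f)=\frac12\int_{f\ge0}p_2+\frac12\int_{f<0}(1-\alpha\mathbf 1_S)\,p_1.$$
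Clearly $(1-\alpha)\mathcal E\le\mathcal R_0\le\mathcal E$.

Let $\tau=-\ln(1-\alpha)$. Minimizing pointwise shows that the minimum $\mathcal R^*$ of $\mathcal R_0$ over all classifiers is attained by accepting
$$A^*=\{\ell>\tau\}\cup(\{\ell>0\}\setminus S).$$
Comparing with the clean Bayes classifier gives $\mathcal R^*\le\beta$.

**Step 2: the class approaches $\mathcal R^*$.** Build $f_0$ as in Appendix C. Use $Z_q$ without skip connections in the first two layers, and $Z_{W+1}$ with them in the remaining layers.

Since $q$ is even, $Z_q\le0$ outside $[0,1]$, so $Z_q\circ Z_q=0$ there. Hence $f_0=-1$ outside $S$, while (4) holds inside $S$. Thus $f_0$ vanishes at every rounded point and is negative almost everywhere.

For $\kappa>0$, define
$$f_\kappa=f_0+\kappa\operatorname{ReLU}\Big(\operatorname{ReLU}(-t)+\operatorname{ReLU}(t-J)+\operatorname{ReLU}(\ell-\tau)-\kappa\operatorname{ReLU}(-\ell)\Big).$$
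This adds four units to the first layer and one unit, with positive output weight, to the second. So $f_\kappa$ is a balanced member of $\mathcal H_{W,D}$.

Since $f_\kappa\ge f_0$, the set $E_{f_\kappa}$ is empty. As $\kappa\to\infty$, the added term tends to infinity on $A^*$ and is eventually zero at almost every other point. Dominated convergence gives $\mathcal R(f_\kappa)\to\mathcal R^*$.

**Step 3: generalization.** Suppose first that each target sample is poisoned independently with probability $\alpha$. Then $\mathcal D_P$ is i.i.d. By the VC uniform convergence theorem, with probability at least $1-\delta/2$, every empirical error is within $O\big(\sqrt{(d+\ln(1/\delta))/N}\big)$ of $\mathcal R$.

Couple this rule with the fixed-fraction rule by poisoning initial segments of one random ordering of the target samples. By Hoeffding's inequality, with probability at least $1-\delta/2$ the two datasets differ in $O(\sqrt{N\ln(2/\delta)})$ samples. The same uniform bound therefore holds for the fixed-fraction rule.

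By Step 2, every empirical minimizer $f$ satisfies $\mathcal R(f)\le\mathcal R^*+\xi$. Since $\mathcal R_0(f)\ge\mathcal R^*$, we obtain
$$\mathcal E\le\frac{\beta+\xi}{1-\alpha},\qquad \mathbb P_1[E_f]\le\frac{2\xi}\alpha.$$

**Step 4: the other class.** We have $\int p_2^2/p_1=e^{\Delta^2}$. By Cauchy–Schwarz,
$$\mathbb P_y[E_f]\le e^{\Delta^2/2}\sqrt{\mathbb P_1[E_f]}\qquad(y=1,2).$$
Because $u\perp\mu_1-\mu_2$, both classes fall outside $S$ with probability $2\Phi(-Jr/2\sigma)$. A triggered input can miss the target label only if $x\notin S$ or $x\in E_f$. Adding the two probabilities proves the bound on $\mathcal E_P$. ∎
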